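# How Biased Can a Random Walk Sampler Be? Entropy Guarantees for 2-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk procedures for satisfiability are used as samplers, although they can favor one solution over another by an exponential factor. We ask how far their output can be from uniform in Kullback-Leibler divergence. Suppose that a fraction $2^{-d}$ of the assignments to $n$ variables satisfies a 2-CNF formula. We prove that the pure random walk has divergence at most $2d$ bits. After polynomial-time preprocessing, a simple rule for choosing the violated clause lowers the bound to $\min(d,n-d)$. On monotone 2-CNF formulas the pure walk already achieves this. Assuming the Unique Games Conjecture and NP ≠ RP, no polynomial-time sampler guarantees $cd$ for a constant $c<1$. On 3-CNF formulas, the pure walk can have divergence $n-O(\log n)$ while $d=O(\log n)$.

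## Introduction

Wei, Erenrich, and Selman (2004) proposed sampling the solutions of a formula with random walk strategies. They measured the bias by the ratio of the largest to the smallest solution frequency, and by the Kullback-Leibler (KL) divergence from the uniform distribution. They proved that the ratio can be exponential on a 2-CNF formula, and observed that adding Metropolis moves reduces both measures. Later studies found further bias in local search (Mann & Hartmann 2010) and in the hybrid itself (Ermon, Gomes, & Selman 2012).

We ask how large the second measure can be. The walk starts with $n$ random bits. Any procedure that outputs a solution must give up at least $d$ of them, where $2^{-d}$ is the density of solutions. The KL divergence is exactly the number of additional bits lost. One might expect that a walk making $n^2$ flips could lose nearly all of them.

On 2-CNF formulas the additional loss is only $O(d)$. Moreover, under the complexity assumptions above, a random walk strategy attains the best constant available to any polynomial-time sampler. These bounds limit how much the output can concentrate. They do not say that it is near-uniform in total variation.

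We know of no earlier worst-case divergence bound for the walk. Existing analyses concern its running time (Papadimitriou 1991; Berenbrink et al. 2024) or, in the monotone case, the size of the vertex cover it finds (Pitt 1985). Uniform sampling and approximate counting for general 2-CNF formulas are known only in exponential time (Cardinal, Nummenpalo, & Welzl 2017; Clinch et al. 2026). Polynomial-time samplers need restrictions such as a local lemma condition (Liu et al. 2026). Closest in spirit are Pitt's factor-two approximation, of which our Theorem 3 is an entropy analogue, and the entropy bounds for rounding procedures of Li and Risteski (2016).

## Random Walk Strategies

A $k$-CNF formula is a set of clauses, each with $k$ literals on distinct variables. It is *monotone* if all literals are positive. Throughout, $F$ is satisfiable, $S\subseteq\{0,1\}^n$ is its solution set, logarithms are binary, and
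$$d=n-\log|S|.$$
For a random solution $Y$ with entropy $H(Y)$, the divergence from the uniform distribution on $S$ is
$$\mathrm{KL}(Y)=\sum_{y\in S}\Pr[Y=y]\log\big(|S|\Pr[Y=y]\big)=\log|S|-H(Y).$$
It is always at most $n-d$. We write $\operatorname{dist}$ for Hamming distance.

The *pure walk* starts at a uniformly random assignment $X$. While some clause is violated, it picks a violated clause uniformly and flips a uniformly chosen variable of that clause. Its output $Y$ is the first solution reached. On a 2-CNF formula it makes $O(n^2)$ flips in expectation, from any start (Papadimitriou 1991).

Individual probabilities cannot be controlled in terms of $d$. The formula $\bigwedge_{i\le m}(x\vee y_i)$ has $d<1$ and $2^m+1$ solutions. Yet the walk outputs the solution with $x$ false with probability $\frac12(3/4)^m$.

For comparison, here is an elementary sampler for monotone 2-CNF formulas. Take a maximal set of variable-disjoint clauses, say $\nu$ of them. Set their variables to true and randomize the rest. Since $d\ge\nu\log(4/3)$, the divergence is $2\nu-d\le3.82\,d$.

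## Sampling results

Our first result concerns the unmodified walk.

**Theorem 1** *On every satisfiable 2-CNF formula, the pure walk satisfies $\mathbb E\operatorname{dist}(X,Y)\le d$ and $\mathrm{KL}(Y)\le2d$.*

By the data processing inequality, a set containing a fraction $q<1$ of the solutions is therefore reached with probability at most $(2d+1)/\log(1/q)$.

With three literals per clause, the walk can lose almost all of its entropy even when rejection sampling takes polynomial time.

**Theorem 2** *There are 3-CNF formulas with $n\to\infty$ and $d=O(\log n)$ on which the pure walk has $H(Y)=O(\log\log n)$, and hence $\mathrm{KL}(Y)=n-O(\log n)$.*

## Improving uniformity: Guided and hybrid strategies

Call a 2-CNF formula *reduced* if:

- no variable is constant on $S$;
- no two variables are always equal or always opposite on $S$;
- every two-literal clause that holds on $S$ belongs to the formula.

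Any satisfiable 2-CNF formula can be reduced with polynomially many 2-SAT tests. We delete the constant variables, keep one variable from each class of equal or opposite variables, and list all valid two-literal clauses on the variables kept. Solutions correspond one to one, so divergences are unchanged and $d$ does not increase. Implied clauses were used by Gusfield and Pitt (1992) for minimum-cost 2-SAT, and by Wei and Selman (2002) to speed up random walks.

For a literal $u$, let $I(u)=\{b:(\neg u\vee b)\in F\}$. The *cost* of a clause $(u\vee v)$ is $|I(u)|+|I(v)|$. It counts the clauses that repairing $(u\vee v)$ could break. The *guided walk* reduces the formula and then runs like the pure walk, except that it picks uniformly among the violated clauses of least cost.

A monotone 2-CNF formula is already reduced, and all of its costs are zero. On such formulas the two walks coincide.

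**Theorem 3** *On every satisfiable 2-CNF formula, the guided walk satisfies*
$$\mathrm{KL}(Y)\le\min(d,\,n-d)\le n/2.$$
*In particular, this holds for the pure walk on monotone 2-CNF formulas.*

**Theorem 4** *(a) There are monotone 2-CNF formulas with $d\le n/2$ on which both walks have $\mathrm{KL}(Y)=n/2-O(\sqrt n\log n)$.*

*(b) Assume the Unique Games Conjecture and NP ≠ RP, and fix $0\le c<1$. No randomized polynomial-time algorithm that outputs a solution guarantees $\mathrm{KL}\le cd$ on all monotone 2-CNF formulas. The same holds for the guarantee $\mathrm{KL}\le cn/2$.*

A proof of the Unique Games Conjecture has been announced (OpenAI 2026). Given that result, part (b) needs only NP ≠ RP.

Wei et al. describe their hybrid as having two phases: the walk finds a cluster, and Metropolis moves then explore it. Zero-temperature Metropolis moves preserve the uniform distribution on $S$, so they cannot increase the divergence. Theorems 1 and 3 therefore remain true when the walk is followed by any fixed number of such moves.

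We can also treat a hybrid that moves between clusters. One round of the *repair chain* overwrites a uniformly chosen variable with a fair bit, and then takes pure walk steps until it reaches a solution. The first move is a lazy Metropolis step at infinite temperature.

**Theorem 5** *On every satisfiable 2-CNF formula, the repair chain has a unique stationary distribution, whose divergence is at most $14d$. From any solution, the chain is within total variation distance $\varepsilon$ of this distribution after $\lceil n\ln(n/\varepsilon)\rceil$ rounds.*

## Analysis

We repeatedly use Hölder's inequality in the following form. If all entries are nonnegative and the $p_o$ sum to one, then
$$\prod_o\Big(\sum_j c_j\,a_{oj}\Big)^{p_o}\ \ge\ \sum_j c_j\prod_o a_{oj}^{\,p_o}.\tag{1}$$
Where no confusion can arise, a literal also denotes its variable.

### The pure walk

We show that the walk does not amplify changes to its starting point. A map with this property loses little entropy unless it moves far, and we then show that the walk does not move far.

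Drive the walk by an infinite *tape* of independent entries. Each entry is a uniformly chosen clause with a uniformly chosen literal in it. The literal is flipped if the clause is violated, and otherwise nothing happens. Apart from idle entries, this is the pure walk. Let $f(x)$ be its output from the start $x$.

**Lemma 1** *On a satisfiable 2-CNF formula, $\mathbb E\operatorname{dist}(f(x),f(x'))\le\operatorname{dist}(x,x')$ for all $x,x'$.*

*Proof.* Run both copies on the same tape and condition on the next clause. If it is violated in both copies or in neither, their distance is unchanged. If it is violated in exactly one, the copies differ on at least one of its two variables. The distance then falls by one with probability at least $1/2$, and otherwise rises by one. So the distance is a bounded supermartingale. ∎

When $x'$ is a solution, this is Papadimitriou's argument. Deterministic nonexpansive maps of the cube are classically related to 2-SAT (Bandelt 1984; Feder 1995).

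Write $x^i$ for $x$ with coordinate $i$ flipped.

**Lemma 2** *Let $X$ be uniform on $\{0,1\}^n$, and let $f$ be an independent random map of the cube to itself. If $\mathbb E\operatorname{dist}(f(X),f(X^i))\le1$ for every $i$, then*
$$H(f(X))\ge n-3\,\mathbb E\operatorname{dist}(X,f(X)).$$

*Proof.* Put $Y=f(X)$, and let $B_i$ be the set of coordinates on which $f(X)$ and $f(X^i)$ differ. Expand $H(Y\mid f)$ by the chain rule in a uniformly random order, as in (Radhakrishnan 1997). In the term for $Y_i$, condition also on all $X_j$ with $j\ne i$, which can only lower the term. What remains is one bit if $i$ is the first element of $B_i$, and zero otherwise.

Since $1/m\ge(3-m)/2$ for every integer $m\ge1$,
$$H(Y)\ge\sum_i\mathbb E\,\frac{\mathbf 1[i\in B_i]}{\max(1,|B_i|)}\ge\sum_i\frac{3\Pr[i\in B_i]-\mathbb E|B_i|}{2}.$$
If $i\notin B_i$, then $f$ changes coordinate $i$ of either $X$ or $X^i$. Hence $\Pr[i\notin B_i]\le2\Pr[Y_i\ne X_i]$. As $\mathbb E|B_i|\le1$, the $i$th term is at least $1-3\Pr[Y_i\ne X_i]$. ∎

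Call a set $T$ of coordinates *sufficient for $x$* if some member of $S$ agrees with $x$ outside $T$. Let $R$ contain each coordinate independently with probability $1/4$, and define
$$Z_S(x)=\Pr[R\text{ is sufficient for }x].$$

**Lemma 3** *For every $S\subseteq\{0,1\}^n$, the geometric mean of $Z_S(x)$ over all $x$ is at least $|S|/2^n$.*

*Proof.* We use induction on $n$, in the manner of Talagrand (1995). The case $n=0$ is trivial. Let $S_0,S_1\subseteq\{0,1\}^{n-1}$ be the slices of $S$ along the last coordinate, with densities $\mu_0\ge\mu_1$ without loss of generality. Then
$$Z_S(x,0)\ge Z_{S_0}(x),\qquad Z_S(x,1)\ge\tfrac34Z_{S_1}(x)+\tfrac14Z_{S_0}(x).$$
By (1) and induction, the geometric mean is at least $\frac12\sqrt{\mu_0^2+3\mu_0\mu_1}$. This is at least $(\mu_0+\mu_1)/2$, because $\mu_0\mu_1\ge\mu_1^2$. ∎

**Lemma 4** *On a satisfiable 2-CNF formula, $\mathbb E\operatorname{dist}(x,f(x))\le-\log Z_S(x)$ for every $x$.*

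*Proof.* Let $\Delta$ be the set on which the current assignment differs from $x$, and put
$$Q(\Delta)=2^{-|\Delta|}\Pr[R\cup\Delta\text{ is sufficient for }x]>0.$$
Initially $Q=Z_S(x)$, and at the end $Q=2^{-\operatorname{dist}(x,f(x))}$. It suffices to show that the bounded process $\log Q$ is a submartingale. That is, whenever $(u\vee v)$ is violated, we need
$$Q(\Delta\triangle\{u\})\,Q(\Delta\triangle\{v\})\ge Q(\Delta)^2.$$

By (1), we may condition on $R$ outside $\{u,v\}$. Let $T=(R\cup\Delta)\setminus\{u,v\}$. For $A\subseteq\{u,v\}$, let $z_A$ be the conditional probability that $T\cup A\cup R$ is sufficient. If $T\cup\{u,v\}$ is not sufficient, all $z_A$ vanish. Otherwise
$$z_{uv}=1,\qquad z_u,z_v\in\{\tfrac14,1\},\qquad z_\emptyset\ge\tfrac1{16}.$$

*Neither variable is in $\Delta$.* We need $z_uz_v\ge4z_\emptyset^2$. Here $x$ violates the clause, so $T$ is not sufficient. For $(z_u,z_v)=(1,1)$, $(1,\frac14)$, $(\frac14,\frac14)$, the value of $z_\emptyset$ is $\frac7{16}$, $\frac14$, $\frac1{16}$ respectively. The inequality holds each time, and $(\frac14,1)$ is symmetric.

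*Exactly one, say $u$, is in $\Delta$.* We need $z_\emptyset\ge z_u^2$, which is clear if $z_u=\frac14$. In $x$, the literal $u$ is true and $v$ is false. If $z_u=1$, some solution agrees with $x$ outside $T\cup\{u\}$. It has $v$ false, hence $u$ true, so it agrees with $x$ on $u$ as well. Thus $z_\emptyset=1$.

*Both are in $\Delta$.* We need $4z_uz_v\ge1$. Both literals are true in $x$. A solution agreeing with $x$ outside $T\cup\{u,v\}$ makes one of them true, so $z_u=1$ or $z_v=1$. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give $\mathbb E\operatorname{dist}(X,Y)\le d$. Lemmas 1 and 2 then give $H(Y)\ge n-3d$, which is $\mathrm{KL}(Y)\le2d$. ∎

### The guided walk

Let $F$ be reduced. To prove Theorem 3 we must show that $H(Y)\ge2\log|S|-n$.

**Lemma 5** *If $(u\vee v)\in F$ and $b\in I(v)$, then $(u\vee b)$ is a clause of $F$ of smaller cost. Consequently, the guided walk never breaks a satisfied clause.*

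*Proof.* Two distinct clauses on the same pair of variables would make a variable constant, or make the pair always equal or always opposite. So $u$ and $b$ have different variables. The clause $(u\vee b)$ holds on $S$ by resolution, and thus belongs to $F$. Applying this conclusion to the clause $(\neg v\vee b)$ gives $I(b)\subseteq I(v)$. The inclusion is strict, since $b\notin I(b)$.

When the walk selects $(u\vee v)$, all cheaper clauses are satisfied and $u$ is false. Hence every $b\in I(v)$ is true, and flipping $v$ breaks nothing. The same holds for $u$. ∎

The set of violated clauses therefore only shrinks. So we may sort the clauses by cost, break ties uniformly at random, and make one pass, repairing each clause that is violated when reached. This has the same law as the guided walk: given the selections so far, the still-violated clauses of equal cost remain in uniformly random relative order. By concavity of entropy, it suffices to treat one fixed order.

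We expose the initial bits only as needed. Each variable has one of four types: *fresh*, *weak*, *strong*, or *retired*. Initially all are fresh. Conditional on the history of exposures and flips, we maintain that:

- the fresh variables are independent fair bits, and all other current values are known;
- every clause containing a retired variable is satisfied with certainty.

Suppose that the pass reaches $(u\vee v)$. If one of its literals is known to be true, nothing changes. Otherwise the clause is violated with positive probability, so neither variable is retired.

In that event, take any $b\in I(v)$. The earlier clause $(u\vee b)$ is certainly satisfied while $u$ may be false, so $b$ is known to be true. Hence, if $v$ is true after this step, all clauses containing its variable are satisfied. They stay satisfied, and we may retire $v$. The same holds for $u$.

Table 1 lists the transitions. In each outcome the newly retired literal is true, and a literal marked weak or strong is false.

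**Table 1: Types of $(u,v)$ after a step, with probabilities.**

| Case | Before | Outcomes |
|---|---|---|
| 1 | both known false | (retired, strong) 1/2; (strong, retired) 1/2 |
| 2 | $u$ known false, $v$ fresh | (unchanged, retired) 1/2; (retired, strong) 1/4; (strong, retired) 1/4 |
| 3 | both fresh | (fresh, retired) 1/2; (retired, weak) 3/8; (strong, retired) 1/8 |

In Case 2 we expose $v$. In Case 3 we expose $v$ first, and expose $u$ only if $v$ is false. The probability $3/8$ combines finding $u$ true with finding it false and flipping it. In Case 3 we may use the history to decide which variable is called $v$. This choice is made in Lemma 7.

Define the *credit* at the end of the pass by
$$C=\#\text{fresh}+\log(8/3)\cdot\#\text{weak}+2\cdot\#\text{strong}.$$

**Lemma 6** $H(Y)\ge\mathbb E\,C$.

*Proof.* Fix an assignment $y$. Give each fresh variable the factor 1. Give a retired, weak, or strong variable the factor $1$, $8/3$, or $4$ if its current value agrees with $y$, and $0$, $1$, or $1$ if it does not. Let $M$ be the product of the factors. Initially $M=1$, and we claim that $M$ is a supermartingale.

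Consider a step from Table 1. If $y$ falsifies both $u$ and $v$, then $M$ becomes zero. If $y$ satisfies both, their factors are 1 before and after. Otherwise, the product of their two factors behaves as follows.

- In Case 1 it is at least $8/3$ before the step, and has mean $\frac12\cdot4=2$ after it.
- In Case 2 with $y$ falsifying $u$, it is some $a\ge8/3$ before, and has mean $a/2+1\le a$ after. With $y$ falsifying $v$, it is 1 before and has mean $\frac14\cdot4=1$ after.
- In Case 3 it is 1 before. Its mean after is $\frac12+\frac18\cdot4=1$ if $y$ falsifies $u$, and $\frac38\cdot\frac83=1$ if $y$ falsifies $v$.

At the end, $2^C\Pr[Y=y\mid\text{history}]$ is either $M$ or zero. Thus $\mathbb E\big[2^C\mathbf 1[Y=y]\big]\le1$. Multiplying by $p(y)=\Pr[Y=y]$ and summing over $y$ gives $\mathbb E[2^Cp(Y)]\le1$. By Jensen's inequality, $\mathbb E\,C\le-\mathbb E\log p(Y)=H(Y)$. ∎

**Lemma 7** *The choices in Case 3 can be made so that $\mathbb E\,C\ge2\log|S|-n$.*

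*Proof.* Let $G$ be the graph that joins two variables when they share a clause. A set of variables is *shattered* if the solutions realize every assignment to it. Pajor's lemma (Pajor 1985) states that every $S\subseteq\{0,1\}^n$ shatters at least $|S|$ sets. Shattered sets are independent in $G$, so $G$ has at least $|S|$ independent sets.

Put $w=\sqrt{8/3}$, and give each type a pair of weights $(o,t)$:
$$\text{fresh }(\tfrac1{\sqrt2},\sqrt2),\qquad\text{weak }(\tfrac12,w),\qquad\text{strong }(\tfrac12,2),\qquad\text{retired }(1,1).$$
Define
$$W=\sum_{J\text{ independent in }G}\ \prod_{i\notin J}o_i\prod_{i\in J}(t_i-o_i)>0.$$
Initially $W\ge2^{-n/2}|S|$. At the end $W\le\prod_it_i=2^{C/2}$. It remains to show that $\log W$ is a submartingale.

Consider a step on $(u\vee v)$, and group the sets $J$ by $J\setminus\{u,v\}$. To such a set one can add neither variable, only $u$, only $v$, or either one but not both. Hence $W=\alpha e_1+\beta e_2+\gamma e_3+\delta e_4$, where the coefficients are nonnegative and unaffected by the step, and
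$$e=(o_uo_v,\ \ t_uo_v,\ \ o_ut_v,\ \ t_uo_v+o_ut_v-o_uo_v).$$
By (1), it suffices that for each entry with a nonzero coefficient, the geometric mean after the step is at least the value before it. When $u$ is retired, $e=(o_v,o_v,t_v,t_v)$. When $v$ is retired, $e=(o_u,t_u,o_u,t_u)$.

*Case 1.* Before the step, $e\le(\frac14,1,1,\frac74)$ entrywise. The geometric mean after it is $(\frac12,1,1,2)$.

*Case 2.* Let $t=t_u\in\{w,2\}$. Before the step, $e=\frac1{\sqrt2}(\frac12,\,t,\,1,\,t+\frac12)$. The geometric mean after it is $(\frac12,\sqrt t,\frac1{\sqrt2},\sqrt{2t})$. This is at least as large entrywise, since $t\le2$ and $t+\frac12\le2\sqrt t$.

*Case 3.* The identity $e_2+e_3=e_1+e_4$ holds for all types. So we may subtract $\min(\beta,\gamma)$ from $\beta$ and $\gamma$, and add it to $\alpha$ and $\delta$. Name the two variables so that now $\gamma=0$. Before the step, $(e_1,e_2,e_4)=(\frac12,1,\frac32)$. The geometric means after it are
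$$2^{-3/4}>\tfrac12,\qquad2^{1/4-3/8+1/8}=1,\qquad(2w)^{3/8}=1.55\ldots>\tfrac32.\quad∎$$

*Proof of Theorem 3.* Lemmas 6 and 7 give $H(Y)\ge2\log|S|-n$, which is $\mathrm{KL}(Y)\le d$. The bound $n-d$ always holds. ∎

### Optimality

*Proof of Theorem 4.* (a) Let $n=2m$, and take the clauses $(a_i\vee b_j)$ for all $i,j\le m$. There are $2^{m+1}-1$ solutions. Consider the number of false $a_i$ minus the number of false $b_j$. Initially it has mean zero and variance $m/2$. Each of the at most $2m$ flips changes it by a fair $\pm1$, so its final second moment is at most $5m/2$.

At the end, one side has no false variable. The expected number of false variables is therefore $O(\sqrt n)$. By subadditivity of entropy and concavity of the binary entropy function $h$,
$$H(Y)\le n\,h\big(O(n^{-1/2})\big)=O(\sqrt n\log n).$$

(b) We use the theorem of Khot and Regev (2008) in its standard unweighted form. Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(\frac12-\varepsilon)n$ from those with none of size at least $\varepsilon n$.

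Write one monotone clause per edge, so that the false variables of a solution form an independent set. In the first case, $\log|S|\ge(\frac12-\varepsilon)n$. Either guarantee then gives $\mathrm{KL}(Y)\le c(\frac12+\varepsilon)n$, so
$$H(Y)\ge\big(\tfrac{1-c}2-2\varepsilon\big)n.$$
Let $p$ be the probability that $Y$ has at least $\varepsilon n$ false variables. Then $H(Y)\le1+h(\varepsilon)n+pn$. For small $\varepsilon$ and large $n$, this forces $p\ge(1-c)/4$. In the second case $p=0$. The sampler thus distinguishes the cases with one-sided error, which gives NP = RP. ∎

### The repair chain

*Proof of Theorem 5.* Couple two copies by using the same variable, bit, and tape in each round. Overwriting multiplies their expected distance by $1-1/n$, and by Lemma 1 the repair does not increase it. After $r$ rounds the copies differ with probability at most $ne^{-r/n}$. This proves uniqueness and the mixing bound.

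Next we find a large subcube of solutions, using a device from Cardinal et al. (2017). Take a maximal set of variable-disjoint clauses, say $\nu$ of them, so that $\nu\le d/\log(4/3)$. Some assignment to their variables extends to at least $|S|/3^\nu$ solutions. By maximality it leaves only unit clauses, so these solutions form a subcube. Let this subcube fix the variables in $A$ to the values $s$. Then
$$|A|\le d+\nu\log3\le4.82\,d,$$
and every clause has a literal that $s$ makes true.

Start at a uniform assignment, run the pure walk, and then run $r$ rounds, ending at $Y$. At any time, let $X_i$ be the last fair bit written to variable $i$, counting its initial value. Let $\Psi$ count the variables in $A$ that differ from $s$, plus the variables outside $A$ that differ from $X$.

Initially $\mathbb E\Psi=|A|/2$. A walk step lowers $\Psi$ by one with probability at least $1/2$, and otherwise raises it by at most one. Overwriting changes its mean to $(1-1/n)\mathbb E\Psi+|A|/(2n)$. So $\mathbb E\Psi\le|A|/2$ after every round. Since $X$ differs from $s$ on $|A|/2$ variables of $A$ on average, $\mathbb E\operatorname{dist}(X,Y)\le|A|$ at the end.

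The final $X$ is uniform and independent of the chosen variables, the overwritten bits, and the tapes. Given those, $Y$ is a function of $X$. Changing $X_i$ creates one disagreement at the time that bit is written, and later moves do not increase the expected distance. Lemma 2 therefore gives $H(Y)\ge n-3|A|$, so $\mathrm{KL}(Y)\le14d$. Now let $r\to\infty$. ∎

### Three literals per clause

*Proof of Theorem 2.* For large $N$, let $m=\lceil4\log N\rceil$. Use the variables $z_1,\dots,z_{m+3}$ and $y_1,\dots,y_N$, with two kinds of clauses:

- $(z_i\vee\neg z_j\vee\neg z_k)$ for all distinct $i,j,k$;
- $(z_i\vee z_j\vee y_l)$ for all $1\le i<j\le3$ and all $l$.

There are $2^N$ solutions with every $z_i$ true, so $d\le m+3$. The other $m+4$ solutions have at most one $z_i$ true and every $y_l$ true. We show that the walk, which terminates with probability one, almost always ends among the latter.

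Let $K$ be the number of true variables among $z_4,\dots,z_{m+3}$. Call a step *good* if it makes some $z_i$ false or some $y_l$ true. Every step is good with conditional probability at least $1/3$, and no $y_l$ is ever made false.

If $K\le8$, at most 11 of the $z_i$ are true. A clause of the first kind needs two true $z_i$ to be violated. So with probability at least $3^{-11}$, within the next 11 steps the walk flips some $y_l$ or terminates. These events happen at most $N+1$ times in all. Covering the steps taken with $K\le8$ by successive disjoint blocks of 11 steps, we see that their expected number is $O(N)$.

Suppose instead that $K\ge9$. A clause of the second kind leaves $K$ unchanged. Given that the clause is of the first kind, the walk flips a uniformly chosen true $z_i$ with probability $2/3$. So $K$ falls with probability at least $\frac23\cdot\frac K{K+3}\ge\frac12$, and rises with probability at most $\frac13$. Hence $(3/2)^K$ does not increase in expectation.

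Each step with $K\le8$ increases $(3/2)^K$ by $O(1)$, and the initial mean is $(5/4)^m$. If $p$ is the probability of ending with every $z_i$ true, then
$$p\,(3/2)^m\le(5/4)^m+O(N).$$
This gives $p=O(1/N)$. Therefore $H(Y)\le1+\log(m+4)+pN=O(\log\log n)$, while $\log|S|\ge N=n-O(\log n)$. ∎

A second phase of zero-temperature Metropolis moves does not help on these formulas, because it cannot leave the $m+4$ exceptional solutions.

## Conclusions

On 2-CNF formulas, the pure random walk loses at most three times the entropy that any sampler must lose. The guided walk loses at most twice that amount. Under the Unique Games Conjecture and NP ≠ RP, no polynomial-time sampler guarantees a smaller factor. On 3-CNF formulas, the loss of the pure walk can be exponential in $d$.

Two questions remain open. For the pure walk on non-monotone 2-CNF formulas, the best constant in $\mathrm{KL}(Y)\le cd$ lies between 1 and 2, and we conjecture that it is 1. Also, our results on hybrids cover a zero-temperature second phase and infinite-temperature moves with complete repair. They do not cover the step-by-step interleaving at a fixed positive temperature used in the experiments of Wei et al.
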